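\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\expval}{E}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Short Proofs of Spectral Recovery for Planted Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cole, Friedland and Reyzin proved that a deterministic spectral algorithm recovers a planted partition whose clusters have size $s\ge c\sqrt n$, where $c=O((p-q)^{-2})$. We give a short proof of their theorem, for their algorithm without modification. Its main step is one trace computation followed by the Cauchy--Schwarz inequality. It needs no contour integral, no analysis of rounding errors and no union bound over subgraphs, and it lowers $c$ to $36(p-q)^{-3/2}$. If one asks only for \emph{some} deterministic polynomial time algorithm, a leave-one-out version of an algorithm of Vu has a still shorter proof, with $c=60/(p-q)$. Beyond basic linear algebra, both proofs quote only the inequalities of Hoeffding and Weyl.
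\end{abstract}

\section{Introduction and previous work}\label{intro}

A clique hidden in a dense random graph on $n$ vertices can be found from an eigenvector once its size is of order $\sqrt n$~\cite{AKS}. The \emph{planted partition} problem hides many dense sets at once. The vertices form $k$ unknown clusters of size $s=n/k$, and edges appear with probability $p$ inside clusters and $q<p$ between them. Counting common neighbors finds the clusters when $s$ is a large multiple of $\sqrt{n\log n}$~\cite{ChenXu}. Cole, Friedland and Reyzin showed that a spectral algorithm removes the logarithm.

\begin{thm}[{\cite[Theorems 1 and 4]{CFR}}]\label{cfrthm}
Fix $0\le q<p\le1$, and let $c=\max\left\{\frac{88}{p-q},\frac{72}{(p-q)^2}\right\}$. If $s\ge c\sqrt n$, then a deterministic polynomial time algorithm, namely Algorithm~\ref{alg} below, recovers the planted partition with probability $1-2^{-\Omega(\sqrt n)}$.
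\end{thm}

The purpose of this paper is to prove Theorem~\ref{cfrthm} more simply. The algorithm uses the projector onto the top $k$ eigenvectors to choose a set $W$ close to some cluster. It corrects $W$ by counting neighbors, deletes the cluster, and starts again. The original analysis was extended to unequal clusters by Cole~\cite{Cole} and to hypergraphs by Cole and Zhu~\cite{ColeZhu}. The last of these is the simplest analysis of the algorithm known to us. It replaces the random matrix theorems used in~\cite{CFR} by a net argument and shortens one lemma, while retaining the other steps.

We keep the net argument and the neighbor counting. The contour integral of~\cite{CFR} is easily replaced by a special case of the Davis--Kahan argument~\cite{DK}. The rest of the simplification comes from two observations.
\begin{itemize}
\item \emph{There is no need to find a column with few errors.} The earlier proofs round the projector to a 0--1 matrix, bound the Frobenius error, select a good column, pass from that column to the one the algorithm chooses, and solve an extremal problem. We bound the algorithm's own objective directly, in the single chain~\eqref{chain}. One more line turns this into a bound on the overlap of $W$ with a cluster.
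\item \emph{The recursion is free.} The earlier proofs control the noise on each of the $2^k$ unions of clusters. But deleting a cluster cannot increase the norm of the noise, and it leaves the signal $(p-q)s$ unchanged. So one norm bound serves for all rounds.
\end{itemize}

Theorem~1 of~\cite{CFR} asserts only that a suitable algorithm exists. That form is also known through convex optimization~\cite{Ames,CSX,ChenXu,OH}, and Chen and Xu~\cite{ChenXu} obtain $c=O(1/(p-q))$. This route requires a solver for a convex program and a proof that the relaxation is exact. We give a separate proof of the existence form that needs neither, and also needs no correction step or recursion. Its central estimate is Vu's~\cite{Vu}, which builds on McSherry's~\cite{McSherry}. Their algorithms split the graph at random to gain independence, and Vu's theorem assumes $k=o(\sqrt{n/\log n})$. Our contribution here is to notice that leaving out one vertex at a time makes the algorithm deterministic, removes the splitting and merging, and reaches $k=\Theta(\sqrt n)$. Leaving out a vertex is itself a familiar device: see~\cite{GMZZ} for its use in an algorithm and~\cite{AFWZ,ZZ} for its use in perturbation theory. Appendix~\ref{prevwork} has a more detailed comparison.

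\subsection{Outline}

Section~\ref{model} sets up the problem, and Section~\ref{algs} states the two algorithms with their guarantees. Sections~\ref{noise} and~\ref{eigs} contain two standard estimates that both proofs use. Section~\ref{proof1} proves Theorem~\ref{cfrthm} in full. Section~\ref{proof2}, which is independent of Section~\ref{proof1}, gives the shorter proof of the existence form.

\section{The planted partition problem}\label{model}

\begin{defn}[Planted partition model]
Let $\mathcal C=\{C_1,\dots,C_k\}$ divide $[n]$ into \emph{clusters} of size $s=n/k$, and let $0\le q<p\le 1$. A random graph $\hat G\sim\mathcal G(n,\mathcal C,p,q)$ on $[n]$ joins each pair of distinct vertices independently, with probability $p$ if they share a cluster and $q$ if they do not.
\end{defn}

\begin{prob}[Planted partition]
Given $\hat G$ and $s$, output $\mathcal C$.
\end{prob}

\subsection{Graph and matrix notation}

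We write $\delta:=p-q\in(0,1]$ and use the following notation.
\begin{itemize}
\item $C(j)$ is the cluster containing $j$, and $N(j)$ is the neighborhood of $j$ in $\hat G$.
\item $\1_S$ is the indicator vector of $S$, $e_j:=\1_{\{j\}}$, and $J$ is the all ones matrix.
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.
\item For symmetric $B$, the eigenvalues are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, and $P_k(B)$ is the orthogonal projector onto the span of orthonormal eigenvectors for the first $k$ of them. Ties, here and in the algorithms, are broken by any fixed rule.
\item $P:=\frac1s\sum_i\1_{C_i}\1_{C_i}\trans$ is the orthogonal projector onto the vectors that are constant on each cluster, and $Q:=I-P$.
\item $\hat A$ is the adjacency matrix of $\hat G$, and $X:=\hat A-\expval[\hat A]$ is the noise.
\item $A:=\expval[\hat A]+pI=qJ+\delta sP$. Thus $\hat A-A=X-pI$ and $QA=0$.
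\end{itemize}

\section{The cluster identification algorithms}\label{algs}

Our main statement concerns the algorithm of Cole, Friedland and Reyzin.

\begin{thm}\label{mainthm}
If $s\ge36\,\delta^{-3/2}\sqrt n$, then Algorithm~\ref{alg} outputs $\mathcal C$ with probability at least $1-e^{-n}-2nk\,e^{-\delta^2s/25}$.
\end{thm}

\begin{algorithm}[H]
\caption{Iterated projection~\cite{CFR}}\label{alg}
While at least $s$ vertices remain, do the following in the remaining graph.
\begin{enumerate}
\item Let $\hat A$ be its adjacency matrix and $ks$ its number of vertices. Compute $\hat P:=P_k(\hat A)$.
\item For each vertex $j$, form $W_j$ from $j$ and the $s-1$ vertices $i\ne j$ with the largest entries $\hat P_{ij}$.\label{step:Wj}
\item Among the sets $W_j$, choose a set $W$ with $\|\hat P\1_W\|$ largest.\label{step:W}
\item Output as a cluster the $s$ vertices $v$ with $|N(v)\cap W|$ largest, and delete them.\label{step:vote}
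\end{enumerate}
\end{algorithm}

Theorem~\ref{mainthm} implies Theorem~\ref{cfrthm}. Indeed, $36\delta^{-3/2}\le72\delta^{-2}$, and if $s\ge72\delta^{-2}\sqrt n$, then the failure probability is at most $e^{-n}+2n^2e^{-2\sqrt n}=2^{-\Omega(\sqrt n)}$.

The next theorem gives the existence form in the same way, since $60/\delta\le88/\delta$.

\begin{thm}\label{loothm}
If $s\ge60\,\delta^{-1}\sqrt n$, then Algorithm~\ref{loo} outputs $\mathcal C$ with probability at least $1-(n+1)e^{-\delta^2s/2016}$.
\end{thm}

\begin{algorithm}[H]
\caption{Leave-one-out projection}\label{loo}
\begin{enumerate}
\item For each vertex $j$, let $B_j$ be $\hat A$ with row and column $j$ set to zero. Put $y_j:=P_k(B_j)\hat Ae_j$.
\item Output as the cluster of $j$ the $s$ vertices $i$ with $\|y_i-y_j\|$ smallest.
\end{enumerate}
\end{algorithm}

\subsection{Running time}

As in~\cite{CFR}, we treat the computation of a spectral projector as a standard polynomial time operation. Algorithm~\ref{alg} computes $k$ projectors and Algorithm~\ref{loo} computes $n$. Everything else is sorting and matrix arithmetic, so both run in deterministic polynomial time. Algorithm~\ref{loo} is the slower of the two.

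\section{Norms of random symmetric matrices}\label{noise}

We use one fact from probability.

\begin{prop}[Hoeffding's inequality~\cite{Hoeffding}]
If $Z_1,\dots,Z_m$ are independent with mean zero, and $Z_i$ lies in a fixed interval of length $\ell_i$, then $\Pr[\sum_iZ_i\ge u]\le\exp(-2u^2/\sum_i\ell_i^2)$ for all $u>0$.
\end{prop}

For fixed unit vectors $x,y$ we have $x\trans Xy=\sum_{i<j}X_{ij}(x_iy_j+x_jy_i)$. Each $X_{ij}$ lies in an interval of length $1$, and $\sum_{i<j}(x_iy_j+x_jy_i)^2\le2\sum_{i\ne j}x_i^2y_j^2\le2$. Hence
\begin{equation}\label{hoeffding}
\Pr[x\trans Xy\ge u]\le e^{-u^2}.
\end{equation}
The textbook net argument~\cite[Section~4.4]{Vershynin} turns this into a norm bound. Theorem~\ref{mainthm} needs only the case $R=S=I$.

\begin{lemma}\label{net}
Let $R,S$ be fixed nonzero orthogonal projectors of rank at most $r$, and let $t\ge5\sqrt r$. Then $\Pr[\|RXS\|\ge t]\le e^{-t^2/14}$.
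\end{lemma}

\begin{proof}
Choose maximal $\frac14$-separated subsets of the unit spheres in the ranges of $R$ and $S$. Each has at most $9^r$ points, because the open balls of radius $\frac18$ about its points are disjoint and lie in a ball of radius $\frac98$. Let $x,y$ be unit vectors in the two ranges with $x\trans Xy=\|RXS\|$. Replacing first $x$ and then $y$ by a nearest chosen point loses at most $\frac14\|RXS\|$ each time. So if $\|RXS\|\ge t$, then some pair of chosen points has $x\trans Xy\ge t/2$. By~\eqref{hoeffding}, this has probability at most $81^re^{-t^2/4}\le e^{-t^2/14}$, using $\ln81<4.4$ and $r\le t^2/25$.
\end{proof}

\section{Eigenvalues of $A$ and nearby matrices}\label{eigs}

\begin{lemma}\label{weyl}
If $B$ is symmetric and $\|B-A\|\le\beta$, then $\lambda_k(B)\ge\delta s-\beta$, and $|\lambda_i(B)|\le\beta$ for $i>k$.
\end{lemma}

\begin{proof}
The matrix $A=qJ+\delta sP$ vanishes on the range of $Q$, and $qJ$ is positive semidefinite. So $A$ has $k$ eigenvalues that are at least $\delta s$, and the rest are zero. Now apply Weyl's inequality $|\lambda_i(B)-\lambda_i(A)|\le\|B-A\|$~\cite[Section~4.3]{HJ}.
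\end{proof}

\section{Proof of Algorithm~\ref{alg}'s correctness}\label{proof1}

We first show that the set $W$ is nearly a cluster, and then that every round turns it into an exact one.

\subsection{Technical lemma}

The lemma is deterministic, and holds for any number $k$ of clusters of size $s$.

\begin{lemma}\label{overlap}
Suppose $\|\hat A-A\|\le\beta<\delta s$, and put $\epsilon:=\beta/(\delta s-\beta)$. Then the set $W$ chosen in step~\ref{step:W} satisfies $|W\cap C_i|\ge(1-6\epsilon^2)s$ for some $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{weyl}, each $v$ in the range of $\hat P$ equals $\hat Aw$ for some $w$ with $\|w\|\le\|v\|/(\delta s-\beta)$. Since $QA=0$,
\begin{equation}\label{angle}
\|Qv\|=\|Q(\hat A-A)w\|\le\epsilon\|v\|.
\end{equation}
Summing $\|Pv\|^2\ge1-\epsilon^2$ over an orthonormal basis of this range gives $\tr(P\hat P)\ge(1-\epsilon^2)k$. Column $j$ of $sP$ is $\1_{C(j)}$, so
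\begin{equation}\label{chain}
\begin{split}
(1-\epsilon^2)n\le\tr(sP\hat P)&=\sum_j\langle\1_{C(j)},\hat Pe_j\rangle
\le\sum_j\langle\1_{W_j},\hat Pe_j\rangle\\
&\le\|\hat P\1_W\|\sum_j\|\hat Pe_j\|\le\|\hat P\1_W\|\sqrt{nk}.
\end{split}
\end{equation}
The second inequality holds because $W_j$ maximizes $\langle\1_S,\hat Pe_j\rangle$ over all $s$-sets $S$ containing $j$. The third is Cauchy--Schwarz for $\langle\1_{W_j},\hat Pe_j\rangle=\langle\hat P\1_{W_j},\hat Pe_j\rangle$, together with the choice of $W$. The fourth is Cauchy--Schwarz with $\sum_j\|\hat Pe_j\|^2=\tr\hat P=k$.

For the unit vector $x:=\1_W/\sqrt s$, the chain says that $\|\hat Px\|\ge1-\epsilon^2$. Therefore $\|x-\hat Px\|^2=1-\|\hat Px\|^2\le2\epsilon^2$, and by~\eqref{angle},
\[
\|Qx\|\le\|Q\hat Px\|+\|x-\hat Px\|\le(1+\sqrt2)\epsilon\le\sqrt6\,\epsilon.
\]
As $\sum_i|W\cap C_i|=s$, we conclude that
\[
1-6\epsilon^2\le\|Px\|^2=\frac1{s^2}\sum_i|W\cap C_i|^2\le\frac1s\max_i|W\cap C_i|.\qedhere
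\]
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
In this proof $n$ and $k$ refer to the original graph. By Lemma~\ref{net} with $R=S=I$, and by~\eqref{hoeffding} with $x=\pm e_v$ and $y=\1_{C_i}/\sqrt s$, we have
\[
\|X\|\le5\sqrt n\qquad\text{and}\qquad|e_v\trans X\1_{C_i}|\le\delta s/5\quad\text{for all }v,i,
\]
except with probability $e^{-n}+2nk\,e^{-\delta^2s/25}$. Fix a graph with these properties. Then $\|\hat A-A\|\le\beta:=6\sqrt n$. Also $\delta s\ge36$, so $\delta s/5+p<\delta s/4$, and hence
\begin{equation}\label{degrees}
|N(v)\cap C_i|>ps-\frac{\delta s}4\ \text{ if }v\in C_i,\qquad
|N(v)\cap C_i|<qs+\frac{\delta s}4\ \text{ if }v\notin C_i.
\end{equation}
The hypothesis on $s$ reads $\delta s\ge6\beta/\sqrt\delta$. Thus $\epsilon=\beta/(\delta s-\beta)\le\sqrt\delta/5$, and $6\epsilon^2\le\delta/4$.

Consider any round that begins with a union of clusters, as the first one does. Its matrix $\hat A-A$ is a principal submatrix of the original one, so its norm is still at most $\beta$. Lemma~\ref{overlap} gives a remaining cluster $C_i$ with $|W\setminus C_i|=|C_i\setminus W|\le\delta s/4$. So $|N(v)\cap W|$ and $|N(v)\cap C_i|$ differ by at most $\delta s/4$ for every $v$. By~\eqref{degrees}, the vertices of $C_i$ have more than $(p+q)s/2$ neighbors in $W$, and all other vertices have fewer. Step~\ref{step:vote} therefore outputs and deletes exactly $C_i$. What remains is again a union of clusters, and the theorem follows by induction.
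\end{proof}

\section{Proof of Algorithm~\ref{loo}'s correctness}\label{proof2}

We show that every $y_j$ is close to $Ae_j$. The splitting~\eqref{split} and the bound on its last term follow Vu~\cite[Section~3]{Vu}.

\begin{proof}[Proof of Theorem~\ref{loothm}]
Put $R_j:=P_k(B_j)$ and $\eta:=\delta s/12$, so that $\eta\ge5\sqrt n$ and $\eta/\sqrt s\ge5\sqrt k$. The column $Xe_j$ depends only on the edges at $j$, and $R_j$ depends only on the other edges. We may therefore condition on $R_j$ and bound $\|R_jXe_j\|$ by Lemma~\ref{net} with $S=e_je_j\trans$. Using also the case $R=S=I$, we get
\[
\|X\|\le\eta\qquad\text{and}\qquad\|R_jXe_j\|\le\eta/\sqrt s\quad\text{for all }j,
\]
except with probability $(n+1)e^{-\eta^2/(14s)}=(n+1)e^{-\delta^2s/2016}$. Assume these bounds.

The vector $a:=\hat Ae_j$ is orthogonal to $e_j$, so $\hat A-B_j=ae_j\trans+e_ja\trans$ has norm $\|a\|\le\sqrt n$. Thus $\|B_j-A\|\le\sqrt n+\eta+1\le1.4\eta$, and Lemma~\ref{weyl} gives
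\[
\|(I-R_j)A\|\le\|(I-R_j)B_j\|+\|A-B_j\|\le2.8\eta.
\]
Since $Ae_j=A\1_{C(j)}/s$, we can write
\begin{equation}\label{split}
y_j-Ae_j=R_jXe_j-pR_je_j-(I-R_j)A\,\1_{C(j)}/s.
\end{equation}
The three terms have norms at most $\eta/\sqrt s$, $1\le0.2\eta/\sqrt s$ and $2.8\eta/\sqrt s$. Hence
\[
\|y_j-Ae_j\|\le4\eta/\sqrt s=\delta\sqrt s/3.
\]
Finally, $\|Ae_i-Ae_j\|$ is $0$ if $i\in C(j)$ and $\delta\sqrt{2s}$ otherwise. So $\|y_i-y_j\|$ is at most $\frac23\delta\sqrt s$ in the first case and at least $(\sqrt2-\frac23)\delta\sqrt s>\frac23\delta\sqrt s$ in the second. The $s$ points nearest to $y_j$ are thus exactly those indexed by $C(j)$.
\end{proof}

\appendix

\section{Comparison with previous results}\label{prevwork}

The table shows how three analyses of Algorithm~\ref{alg} handle each step.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.7cm}|p{4.2cm}|p{3.7cm}|p{3.5cm}|}
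\hline
Step & Cole et al.~\cite{CFR} & Cole \& Zhu~\cite{ColeZhu} & This paper\\
\hline
Norm of the noise & F\"uredi--Koml\'os and eigenvalue concentration & Net argument & Net argument\\
$\hat P$ is near $P$ & Cauchy integral formula & Quoted from~\cite{Cole} & Equation~\eqref{angle}\\
$\|\hat P\1_W\|$ is large & Frobenius bound, rounding, averaging & Quoted from~\cite{CFR} & Equation~\eqref{chain}\\
Overlaps $t_i=|W\cap C_i|$ & Exchange argument, then a quadratic inequality & Extremal problem, then a quadratic inequality & $\sum_it_i^2\le s\max_it_i$\\
Correction & Neighbor counts & Neighbor counts & Neighbor counts\\
Later rounds & $2^k$ spectral events & $2^k$ spectral events & One spectral event\\
\hline
Constant $c$ & $\max\{88/\delta,\,72/\delta^2\}$ & $O(\delta^{-2})$ & $36\,\delta^{-3/2}$\\
\hline
\end{tabular}
\end{center}

The exponent improves because Lemma~\ref{overlap} misplaces a fraction $O(\epsilon^2)$ of the cluster, where the earlier lemmas allow $O(\epsilon)$.

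Among other spectral algorithms, that of Giesen and Mitsche~\cite{GM} reaches $s=\Theta(\sqrt n)$ but takes time exponential in $k$. The guarantees in~\cite{MaoZhang,MZ} need no splitting or correction, but they require $s$ to exceed $\sqrt n$ by a power of $\log n$. None of these implies Theorem~\ref{cfrthm}, even in its existence form.

\end{document}
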